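\documentclass[reqno,oneside,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lf}{L_{\mathrm{fin}}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\SigTwo}{\boldsymbol{\Sigma}^1_2}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\cat}{{}^\frown}
\newcommand{\one}{\mathbf{1}}

\title{Limits of standard minimax theorems for Borel decision problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
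Duanmu, Roy, and Schrittesser proved that the minimax value of every
statistical decision problem is a maximin value over nonstandard priors. We ask
how much is lost when priors must be described explicitly. Consider Borel
problems, with Borel procedures, in which each sampling distribution is carried
by at most $k$ points and the loss is nonnegative, continuous and convex on a
compact convex set of actions in $\R^d$. We show that the minimax value is at
most $\max\{1,kd/(d+1)\}$ times the maximin value over finitely supported
priors. The constant is optimal, even if nature may use any countably additive
prior or any sequence of them. The minimax equality therefore holds throughout
this class exactly when $k=1$ or $(k,d)=(2,1)$. In every other case, no class of
generalized priors restores it if the resulting lower bound has a $\SigTwo$
definition. When the supports are finite but of unbounded size, we show that for
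every $\epsilon\in(0,1/2)$ it is $\SigTwo$-hard to distinguish testing problems
of minimax value at most $\epsilon$ from those of minimax value $1/2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A statistical decision problem with parameter space $\Theta$, set of procedures
$\cD$ and risk function $r$ has an \emph{upper value} and a \emph{lower value},
\begin{equation}\label{values}
V=\inf_{\delta\in\cD}\sup_{\theta\in\Theta}r(\theta,\delta),
\qquad
L=\sup_{\pi}\inf_{\delta\in\cD}r(\pi,\delta),
\end{equation}
where $\pi$ ranges over countably additive priors. The first is what the
statistician can guarantee. The second is the best lower bound on $V$ that can
be proved by exhibiting a prior. When the \emph{minimax equality} $V=L$ fails,
two questions arise. How far apart can the values be? And what must be put in
place of priors to close the gap?

Duanmu, Roy, and Schrittesser \cite{DRS22} give an answer to the second question
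that needs no hypotheses: the internal priors of a sufficiently saturated
nonstandard model always suffice. They then push internal priors down to
standard objects. Bounded risks yield a finitely additive prior, recovering a
theorem of Heath and Sudderth \cite{HS72}. A compact parameter space with upper
semicontinuous risks yields a countably additive prior. A totally bounded
parameter space with uniformly Lipschitz risks yields a sequence of finitely
supported priors. The last two objects can be written down, whereas internal and
finitely additive priors are in general obtained from a choice principle. One
would like to know how far the explicit part of this program can go.

For hypothesis testing, the minimax equality holds in dominated models by a
theorem of Le Cam and Kraft \cite{Kra55}. Klein and K\"ostenberger \cite{KK26}
treat certain nondominated models. Larsson, Ramdas, and Ruf \cite{LRR26} prove a
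duality theorem for arbitrary hypotheses using finitely additive measures, and
show by examples that these can be needed. Blackwell \cite{Bla80} had shown that
no Borel function recovers the limit of every $0$--$1$ sequence that converges
in probability to a constant, although this is possible for each single law.
These results give sufficient conditions and counterexamples. They neither bound
the gap nor exclude some other explicit notion of prior.

We do both for the simplest nondominated models, those in which every sampling
distribution has finite support. Such models are familiar from survey sampling
\cite{BG67}: a design with $k$ possible samples gives distributions with at most
$k$ atoms. For convex losses we find the exact worst-case ratio $V/L$ in terms
of the number of atoms and the dimension of the action space. We then show that,
as soon as this ratio exceeds $1$, no definable notion of generalized prior
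(Definition~\ref{defbound}) closes the gap. For testing, the threshold lies
between two atoms and three.

\subsection{Descriptive Set Theory}
With finite supports, the risk of a procedure makes sense whether or not the
procedure is measurable. If arbitrary functions are allowed, compactness gives
the minimax equality. The gap is thus the cost of requiring procedures to be
Borel, and the appropriate tools come from Borel combinatorics.

Our upper bound adapts the reflection argument by which Thornton \cite{Tho22}
finds Borel solutions to constraint satisfaction problems of width one. We
combine it with a classical fact about centers of convex bodies. The use of
Baire category in our examples follows Blackwell \cite{Bla80}.

That $\SigTwo$-completeness excludes characterizations by simple obstructions
was exploited by Todor\v{c}evi\'c and Vidny\'anszky \cite{TV21} for graph
colorings. Completeness is also known for intractable constraint satisfaction
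problems \cite{Tho22} and for linear equations over finite fields \cite{GV25}.
Those results concern exact solutions over finite domains. Our problems are
convex, and we must rule out approximate, randomized solutions. We start from a
theorem of Adams and Kechris \cite{AK00} and use an infinite version of the long
code of \cite{BGS98}. The decoding rests on a game argument in the spirit of
Pt\'ak's lemma \cite{Pta59} and on the Kalton--Roberts theorem \cite{KR83}.

\subsection{Overview of the paper}
Section~\ref{secpre} fixes the setting. All problems and procedures are Borel. A
problem has \emph{type $(k,d)$} if each distribution is carried by at most $k$
points and the loss is nonnegative, continuous and convex on a compact convex
subset of $\R^d$. This includes all problems with $k$ atoms and $d+1$ actions.
Write $\Lf$ for the lower value over finitely supported priors.

In Section~\ref{secsharp} we prove the following.
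\begin{enumerate}
\item Every problem of type $(k,d)$ satisfies
\[
V\le \max\Bigl\{1,\frac{kd}{d+1}\Bigr\}\,\Lf .
\]
\item For all $k\ge2$ and $d\ge1$ there is a problem of type $(k,d)$ with
$\Lf=L=1/k$ and $V=d/(d+1)$. Sequences of priors, and the internal priors of an
ultrapower over $\N$, achieve no more than $1/k$ in this problem.
\end{enumerate}
In Section~\ref{sechard} we turn to generalized priors.
\begin{enumerate}
\setcounter{enumi}{2}
\item For testing problems with finite supports of unbounded size, and any
$\epsilon\in(0,1/2)$, it is $\SigTwo$-hard to distinguish $V\le\epsilon$ from
$V=1/2$.
\item The same holds, with a small absolute gap, for testing with three atoms
and for problems with two atoms and three actions.
\item Hence, for each $(k,d)$, either finitely supported priors always give the
minimax equality, or no lower bound with a $\SigTwo$ definition does.
\end{enumerate}

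\section{Preliminaries}\label{secpre}

A \emph{Borel decision problem} consists of nonempty standard Borel spaces
$\Theta$ and $X$, a Borel family $(P_\theta)_{\theta\in\Theta}$ of probability
measures on $X$, a nonempty compact metric space $A$ of actions, and a Borel
loss $\ell\colon\Theta\times A\to[0,\infty)$. The set $\cD$ of procedures
consists of the Borel maps $\delta$ from $X$ to the probability measures on $A$.
We put
\[
r(\theta,\delta)=\iint\ell(\theta,a)\,\delta(x,\mathrm da)\,P_\theta(\mathrm dx),
\qquad
r(\pi,\delta)=\int r(\theta,\delta)\,\pi(\mathrm d\theta).
\]
The values $V$ and $L$ are given by \eqref{values}, and $\Lf$ is defined like
$L$ with $\pi$ finitely supported. Clearly $\Lf\le L\le V$.

\begin{definition}
Let $k,d\ge1$. A Borel decision problem has \emph{type $(k,d)$} if each
$P_\theta$ is carried by at most $k$ points, $A$ is a compact convex subset of
$\R^d$, and each $\ell(\theta,\cdot)$ is continuous and convex.
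\end{definition}

By Jensen's inequality, replacing each $\delta(x)$ by its barycenter does not
increase risk in such a problem. A problem with $d+1$ actions is regarded as one
with affine loss on the $d$-simplex, and we write $\delta_a(x)$ for the
probability of action $a$. A \emph{testing problem} has actions $0,1$ and loss
$\one[a\ne j]$, where $j=j(\theta)\in\{0,1\}$ is the true hypothesis. Its
procedures are the Borel functions $\varphi\colon X\to[0,1]$, with risk
$\int|\varphi-j|\,\mathrm dP_\theta$. The constant test shows that $V\le1/2$.

The result that we measure ourselves against is the following.

\begin{theorem}[{\cite[Thm.~3.5]{DRS22}}]\label{drs}
In a sufficiently saturated nonstandard model,
$V=\max_\Pi\inf_{\delta\in\cD}\mathsf{st}\,{}^*r(\Pi,{}^*\delta)$, where $\Pi$
ranges over internal priors and standard parts are taken in $[0,\infty]$.
\end{theorem}

We bound the lower values in all of our examples by one lemma.

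\begin{lemma}\label{sequences}
Let $A$ be finite and $\ell$ bounded. Suppose there are $\delta^N\in\cD$ with
$\limsup_N r(\theta,\delta^N)\le v$ for every $\theta$. Then for every sequence
$(\pi_n)$ of priors there is a single $\delta\in\cD$ with $r(\pi_n,\delta)\le v$
for all $n$. In particular, $L\le v$.
\end{lemma}
\begin{proof}
Put $\nu_{n,a}(B)=\int\ell(\theta,a)P_\theta(B)\,\pi_n(\mathrm d\theta)$, so that
$r(\pi_n,\delta)=\sum_a\int\delta_a\,\mathrm d\nu_{n,a}$. Let $\nu$ be a
probability measure dominating every $\nu_{n,a}$. Modulo $\nu$, the procedures
form a weak$^*$ compact subset of $L^\infty(\nu)^A$ on which each
$r(\pi_n,\cdot)$ is continuous. Fatou's lemma gives
$\limsup_N r(\pi_n,\delta^N)\le v$, so any cluster point of $(\delta^N)$ will
do.
\end{proof}

\subsection{Notation from Descriptive Set Theory}
We follow \cite{Kec95}. A set is $\SigTwo$ if it is the projection of a
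coanalytic set. It is \emph{$\SigTwo$-complete} if, in addition, every $\SigTwo$
set is a Borel preimage of it; its complement is then not $\SigTwo$. Below, $Z$
is a standard Borel space, $Y$ is a Polish space, and $B_z$ is the section of
$B\subseteq Z\times Y$ at $z$.

\begin{enumerate}
\item[(D1)] If $B$ is Borel with compact sections, then its projection to $Z$ is
Borel. On that projection there are Borel maps $s_0,s_1,\dots$ such that
$\{s_m(z):m\in\N\}$ is a dense subset of $B_z$ \cite[28.8, 12.13]{Kec95}.
\item[(D2)] Let $\Phi$ be a property of subsets of $Y$ such that
$\{z:\Phi(B_z)\}$ is coanalytic for all $Z$ and all analytic $B$. Then every
analytic set with property $\Phi$ lies in a Borel set with property $\Phi$. This
is the first reflection theorem \cite[35.10]{Kec95}, applied to complements.
\item[(D3)] If $B$ is Borel and $O\subseteq Y$ is open, then
$\{z:B_z\text{ is comeager in }O\}$ is Borel \cite[16.1]{Kec95}.
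\end{enumerate}

Let $D$ be a countable set and $Y$ a finite set. For finite $F\subseteq D$ and
$\sigma\in Y^F$, write $[\sigma]=\{x\in Y^D:x\res F=\sigma\}$. Whenever $Y^D$ is
covered by finitely many Borel sets, one of them is comeager in some $[\sigma]$.

\begin{lemma}\label{generic}
Let $G$ be comeager in $[\sigma]$, where $\sigma\in Y^F$. For all $j\in Y$ and
$q\ge1$ there are $x_1,\dots,x_q\in G\cap[\sigma]$ such that, for each
$t\in D\setminus F$, at most one of $x_1(t),\dots,x_q(t)$ differs from $j$.
\end{lemma}
\begin{proof}
Let $Q\subseteq Y^q$ consist of the tuples with at most one entry different from
$j$. Each coordinate projection $Q\to Y$ is onto. Hence each of the $q$ induced
maps $Q^{D\setminus F}\to[\sigma]$ is continuous and open. The $q$ preimages of
$G$ are therefore comeager, and have a common point.
\end{proof}

\section{The Sharp Minimax Inequality}\label{secsharp}

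Fix a problem of type $(k,d)$ with $v:=\Lf<\infty$. For an arbitrary function
$f\colon X\to A$, put
\[
r(\theta,f)=\sum_xP_\theta\{x\}\,\ell(\theta,f(x)).
\]
This is continuous and convex in $f$ on the compact space $A^X$. Call $f$
\emph{feasible} if $r(\theta,f)\le v$ for every $\theta$.

Feasible functions exist. Indeed, for finite $\Theta_0\subseteq\Theta$ only
finitely many values of $f$ matter, and the minimax theorem for convex--concave
functions \cite{Sio58} gives
\[
\min_f\max_{\theta\in\Theta_0}r(\theta,f)
=\max_{\pi\text{ on }\Theta_0}\min_f r(\pi,f)\le v .
\]
Now apply compactness. There may be no Borel feasible function. We can, however,
arrange for the set of available actions to depend on $x$ in a Borel way.

\begin{lemma}\label{domains}
There is a nonempty compact convex set $\cS$ of feasible functions such that,
with $K_x=\{f(x):f\in\cS\}$, the set $\{(x,a):a\in K_x\}$ is Borel.
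\end{lemma}
\begin{proof}
Enumerate the open half-spaces of $\R^d$ with rational coefficients as
$H_0,H_1,\dots$. Let $n'$ be the index of the complement of the closure of
$H_n$. For $R\subseteq X\times\N$, let $\cS(R)$ be the set of feasible $f$ such
that $f(x)\notin H_n$ whenever $(x,n)\in R$. This set is compact and convex.
Call $R$ \emph{consistent} if $\cS(R)\ne\emptyset$.

\begin{claim}\label{definable}
If $R\subseteq Z\times(X\times\N)$ is analytic, then so is
$\{z:R_z\text{ is inconsistent}\}$.
\end{claim}
\begin{proof}
By compactness, $R_z$ is inconsistent if and only if there are
$\theta_1,\dots,\theta_p\in\Theta$ and $(x_1,n_1),\dots,(x_q,n_q)\in R_z$ for
which the system
\[
r(\theta_i,f)\le v\quad(i\le p),\qquad f(x_l)\notin H_{n_l}\quad(l\le q)
\]
has no solution $f$. It suffices to show that solvability is a Borel condition
on the $\theta_i$ and $(x_l,n_l)$.

By the Lusin--Novikov theorem \cite[18.10]{Kec95}, the atoms of $P_\theta$ and
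their masses can be listed by $k$ Borel functions of $\theta$, padding with zero
masses. A solution amounts to a vector in $A^{pk+q}$ that assigns equal actions
to equal sample points and satisfies the displayed conditions. This relation is
Borel and has compact sections, so (D1) applies.
\end{proof}

For Borel $R$, put
\[
R^+=\{(x,n):R\cup\{(x,n')\}\text{ is inconsistent}\}.
\]
This set is analytic by Claim~\ref{definable}. If $f\in\cS(R)$ and
$(x,n)\in R^+$, then $f(x)\in H_{n'}$, and so $f(x)\notin H_n$. Thus
$\cS(R\cup R^+)=\cS(R)$.

Start with $R_0=\emptyset$, which is consistent. By Claim~\ref{definable} and
(D2), we can recursively choose consistent Borel sets
$R_{i+1}\supseteq R_i\cup R_i^+$. Let $R=\bigcup_iR_i$ and
$\cS=\cS(R)=\bigcap_i\cS(R_i)$, which is nonempty by compactness. We finish by
showing that
\[
K_x=A\setminus\bigcup\{H_n:(x,n)\in R\}.
\]
The inclusion from left to right is clear. Let $a\in A\setminus K_x$. As $K_x$
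is compact and convex, there is $n$ with $a\in H_n$ and $K_x\subseteq H_{n'}$.
Then $R\cup\{(x,n')\}$ is inconsistent. By compactness, so is
$R_i\cup\{(x,n')\}$ for some $i$. Hence $(x,n)\in R_i^+\subseteq R$.
\end{proof}

The existence of the point in the next lemma goes back to Minkowski and Radon.
The proof by Helly's theorem is also classical; see \cite{DGK63}.

\begin{lemma}\label{center}
There is a Borel map $\delta\colon X\to A$ such that
$\delta(x)\in(a+dK_x)/(d+1)$ for all $x\in X$ and all $a\in K_x$.
\end{lemma}
\begin{proof}
Let $C_x=\bigcap_{a\in K_x}(a+dK_x)/(d+1)$, a compact subset of $K_x$. Given
$a_0,\dots,a_d\in K_x$, their average lies in each of the sets
$(a_i+dK_x)/(d+1)$. So $C_x\ne\emptyset$ by Helly's theorem. Take Borel maps
$s_m$ with $\{s_m(x):m\in\N\}$ dense in $K_x$. Then $c\in C_x$ if and only if
$((d+1)c-s_m(x))/d\in K_x$ for all $m$. This condition is Borel in $(x,c)$, and
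(D1) supplies $\delta$.
\end{proof}

\begin{theorem}\label{upper}
Every problem of type $(k,d)$ has a nonrandomized Borel procedure $\delta$ with
\[
\sup_{\theta\in\Theta}r(\theta,\delta)\le
\max\Bigl\{1,\frac{kd}{d+1}\Bigr\}\,\Lf .
\]
\end{theorem}
\begin{proof}
We may assume that $v=\Lf<\infty$. Take $\delta$ from Lemma~\ref{center} and fix
$\theta$. Let $x_i$ be the distinct atoms of $P_\theta$ and $p_i$ their masses.
Let $\alpha_i$ and $\beta_i$ be the minimum and maximum of $\ell(\theta,\cdot)$
on $K_{x_i}$, and put $M=\sum_ip_i\alpha_i\ge0$.

For each $i$, some $f\in\cS$ has $\ell(\theta,f(x_i))=\beta_i$. This $f$ is
feasible and has $f(x_l)\in K_{x_l}$ for all $l$. Therefore
\begin{equation}\label{slack}
M+p_i(\beta_i-\alpha_i)\le v .
\end{equation}
Write $\delta(x_i)=(a+db)/(d+1)$, where $a,b\in K_{x_i}$ and
$\ell(\theta,a)=\alpha_i$. Convexity gives
$\ell(\theta,\delta(x_i))\le\alpha_i+\frac d{d+1}(\beta_i-\alpha_i)$. Summing
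over at most $k$ atoms and using \eqref{slack}, we obtain
\[
r(\theta,\delta)\le M+\frac{kd}{d+1}(v-M).
\]
Since $0\le M\le v$, the theorem follows.
\end{proof}

\subsection{Optimality of the Constant}
In the following problem the statistician samples one of $k$ noisy copies of a
constant sequence, and must name the constant.

\begin{example}\label{copies}
Let $k\ge2$, $A=\{0,\dots,d\}$ and $X=A^{\N}$. Let $\Theta$ consist of all
$\theta=(j,x_1,\dots,x_k)\in A\times X^k$ such that, for all but finitely many
$n$, at most one of $x_1(n),\dots,x_k(n)$ differs from $j$. Under $P_\theta$ we
observe $x_i$, where $i$ is uniform on $\{1,\dots,k\}$. The loss is
$\one[a\ne j]$. The parameter space is $\sigma$-compact, the loss is continuous,
and $\theta\mapsto P_\theta$ is weakly continuous.
\end{example}

\begin{theorem}\label{sharp}
In Example~\ref{copies}, $\Lf=L=1/k$ and $V=d/(d+1)$. Moreover, for every
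sequence $(\pi_n)$ of priors, some $\delta\in\cD$ has $r(\pi_n,\delta)\le1/k$
for all $n$.
\end{theorem}
\begin{proof}
The procedure that answers $x(N)$ has risk at most $1/k$ at $\theta$ once $N$ is
large. Lemma~\ref{sequences} gives the last assertion and $L\le1/k$. Guessing
uniformly gives $V\le d/(d+1)$.

Let $\delta\in\cD$. The Borel sets $G_j=\{x:\delta_j(x)\le1/(d+1)\}$ cover $X$,
so some $G_j$ is comeager in some $[\sigma]$. By Lemma~\ref{generic} there is
$\theta=(j,x_1,\dots,x_k)\in\Theta$ with every $x_i$ in $G_j$. Then
$r(\theta,\delta)\ge d/(d+1)$. Hence $V=d/(d+1)$, and Theorem~\ref{upper} gives
$\Lf\ge1/k$.
\end{proof}

By Theorems~\ref{drs}, \ref{upper} and~\ref{sharp}, the number
$\max\{1,kd/(d+1)\}$ is exactly the largest factor that nature can gain, in
problems of type $(k,d)$, by passing from countably additive to internal priors.
The gain depends on the saturation of the model. In an ultrapower over $\N$, an
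internal prior $\Pi$ is represented by a sequence $(\pi_n)$. The procedure given
by Theorem~\ref{sharp} then has ${}^*r(\Pi,{}^*\delta)\le1/k$. So countable
saturation does not suffice in Theorem~\ref{drs}, even for testing with three
atoms.

\section{Lower Bounds for Generalized Priors}\label{sechard}

Example~\ref{copies} defeats priors, but its upper value was still determined by
a short explicit argument. We now construct problems that defeat every method of
a given logical complexity.

A \emph{Borel family} of problems, indexed by a standard Borel space $Z$, has
fixed sample and action spaces. Its parameter spaces are the sections of a Borel
subset of $Z\times\Theta_0$, for some standard Borel $\Theta_0$, and $P$ and
$\ell$ are Borel on that subset. We write $V(z)$ and $L(z)$ for the values of
problem $z$.

From now on, $Z$ is the Polish space of trees on $\N\times\N$. Let
$\U\subseteq Z$ consist of the trees $z$ that have a \emph{full Borel
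uniformization}: a Borel map $y\colon\N^\N\to\N^\N$ such that $(u,y(u))$ is a
branch of $z$ for every $u$.

\begin{theorem}[{\cite{AK00}; see \cite[Cor.~3.2]{TV21}}]\label{ak}
The set $\U$ is $\SigTwo$-complete.
\end{theorem}

\subsection{Trees, Words and Weights}
For $z\in Z$ and $u\in\N^\N$, let $T^{z,u}$ be the tree on $\N$ consisting of
the empty sequence, the sequences $0\cat t$ with $(u\res|t|,t)\in z$, and the
sequences $j\cat0^i$ with $j\ge1$ and $i\le j$. The last group adds no branches
and ensures that there are nodes of every length. Thus $z\in\U$ if and only if
some Borel map assigns to each $u$ a branch of $T^{z,u}$. We write $T_N$ for the
set of nodes of length $N$ in a tree $T$.

Given a finite alphabet $Y$, a \emph{word of depth $n$} is a function
$w\colon\N^n\to Y$. For a finite or infinite sequence $t$ of length at least
$n$, we put $w(t)=w(t\res n)$. Our sample space will be
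\[
X_Y=\N^\N\times\bigsqcup_{n\ge0}Y^{\N^n},
\]
whose points are pairs $(u,w)$. A condition on the values
$w_1(t),\dots,w_q(t)$ holds \emph{eventually on $T$} if, for some $N$ at least
as large as all the depths, it holds at every $t\in T_N$. It then holds at all
longer nodes of $T$ and at every branch of $T$. For $T=T^{z,u}$, this is a Borel
condition on $(z,u,w_1,\dots,w_q)$.

A branch gives a procedure: read the word at that branch. The next two lemmas
will let us recover a branch from an arbitrary good procedure.

\begin{lemma}\label{lists}
Let $g\colon X_{\{0,1\}}\to[0,1]$ be Borel and let $\gamma>0$. There are Borel
functions of $(u,n)$ giving a finite set $F^u_n\subseteq\N^n$, a pattern
$\sigma^u_n\in\{0,1\}^{F^u_n}$ and a number $c^u_n$ from a fixed finite subset
of $[0,1]$, such that $|g(u,w)-c^u_n|<\gamma$ for comeager many
$w\in[\sigma^u_n]$.
\end{lemma}
\begin{proof}
Fix a finite $\gamma/2$-net of $[0,1]$. For each $(u,n)$, the sets
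$\{w:|g(u,w)-c|<\gamma\}$, with $c$ in the net, cover $\{0,1\}^{\N^n}$. So one
of the countably many triples $(F,\sigma,c)$ works. Choose the first; this
choice is Borel by (D3).
\end{proof}

A \emph{weight} on a tree $T$ is a function $\rho\colon\N^{<\N}\to[0,1]$ that
vanishes off $T$ and satisfies $\rho(s)\ge\sum_i\rho(s\cat i)$ for all $s$. The
weights on $T$ form a compact set in the product topology.

\begin{lemma}\label{branch}
Fix $z\in Z$ and $\kappa>0$. Let finite sets $F_n^u\subseteq\N^n$ and infinite
sets $I^u\subseteq\N$ be Borel functions of $u$. Suppose that for every $u$
there is a weight $\rho$ on $T^{z,u}$ with
\begin{equation}\label{heavy}
\sum_{s\in F^u_n}\rho(s)\ge\kappa\qquad\text{for all }n\in I^u .
\end{equation}
Then $z\in\U$.
\end{lemma}
\begin{proof}
The pairs $(u,\rho)$ in question form a Borel set with nonempty compact
sections. By (D1), we can choose $\rho$ as a Borel function of $u$. Define
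\[
\bar\rho(s)=\lim_{n\to\infty}\sum\{\rho(t):t\in\N^n,\ t\text{ extends }s\}.
\]
The sums are nonincreasing for $n\ge|s|$, so $\bar\rho\le\rho$. By
\eqref{heavy}, $\bar\rho(\emptyset)\ge\kappa$. Dominated convergence, with the
summable bound $\rho(s\cat i)$, gives $\bar\rho(s)=\sum_i\bar\rho(s\cat i)$.
Starting at the root, always pass to the first child on which $\bar\rho$ is
positive. This produces a branch of $T^{z,u}$ that is Borel in $u$.
\end{proof}

\subsection{Testing with Finite Supports}
Let $0<\epsilon<1/2$ and $k\in\{1,2,\dots,\infty\}$. We define a Borel family
$\mathcal T(\epsilon,k)$ of testing problems on $X_Y$, where
$Y=\{0,\frac12,1\}$. A parameter of problem $z$ consists of a hypothesis
$j\in\{0,1\}$, a point $u\in\N^\N$, and a finite list of at most $k$ words $w_i$
with positive rational masses $p_i$ summing to $1$, such that
\begin{equation}\label{parameter}
\sum_ip_i\,|w_i(t)-j|\le\epsilon\qquad\text{eventually on }T^{z,u}.
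\end{equation}
Words may be repeated. We observe $(u,w_i)$ with probability $p_i$. Since
$T^{z,u}$ has nodes of every length, no distribution belongs to both hypotheses.

\begin{lemma}\label{easy}
In $\mathcal T(\epsilon,k)$, we have $L(z)\le\epsilon$ for every $z$, and
$V(z)\le\epsilon$ for $z\in\U$.
\end{lemma}
\begin{proof}
Let $t_N(u)$ be the first node of $T^{z,u}_N$ in a fixed enumeration. Put
$\varphi^N(u,w)=w(t_N(u))$ if $w$ has depth at most $N$, and $\varphi^N(u,w)=0$
otherwise. By \eqref{parameter}, the risk of $\varphi^N$ at any given parameter
is at most $\epsilon$ for large $N$. So Lemma~\ref{sequences} applies. If $y(u)$
is a Borel choice of branch of $T^{z,u}$, then $\varphi(u,w)=w(y(u))$ has risk
at most $\epsilon$ at every parameter.
\end{proof}

\begin{theorem}\label{fullgap}
Let $0<\epsilon<1/2$. In $\mathcal T(\epsilon,\infty)$, we have
$V(z)\le\epsilon$ for $z\in\U$ and $V(z)=1/2$ for $z\notin\U$.
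\end{theorem}
\begin{proof}
By Lemma~\ref{easy}, it suffices to show that $z\in\U$ whenever some test
$\varphi$ has maximum risk at most $1/2-\gamma$, with $\gamma>0$. Apply
Lemma~\ref{lists} to the restriction of $\varphi$ to $\{0,1\}$-valued words. Let
$c^u$ be the least number that occurs infinitely often among the $c^u_n$, and
let $I^u=\{n:c^u_n=c^u\}$. Fix $u$ and drop it from the notation, writing
$T=T^{z,u}$. Let $I_0\subseteq I$ be finite and nonempty, with maximum $N$.

\begin{claim}\label{game}
For every probability vector $\lambda$ on $I_0$ there is $t\in T_N$ with
\[
\sum_{n\in I_0}\lambda_n\one[t\res n\in F_n]\ge\epsilon/2 .
\]
\end{claim}
\begin{proof}
Only finitely many vectors $(\one[t\res n\in F_n])_{n\in I_0}$ occur. So if the
claim fails, it fails for some $\lambda$ with positive rational entries. Put
$j=0$ if $c\ge1/2$, and $j=1$ otherwise. Fix an integer $q\ge2/\epsilon$.

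For each $n\in I_0$, Lemma~\ref{generic} gives $\{0,1\}$-valued words
$w_{n,1},\dots,w_{n,q}$ of depth $n$ with $|\varphi(w_{n,i})-c|<\gamma$, of
which at most one differs from $j$ at any given point outside $F_n$. Give
$w_{n,i}$ mass $\lambda_n/q$. For every $t\in T_N$,
\[
\sum_{n,i}\frac{\lambda_n}{q}\,|w_{n,i}(t)-j|
\le\sum_n\lambda_n\Bigl(\one[t\res n\in F_n]+\frac1q\Bigr)\le\epsilon .
\]
We have therefore described a parameter with hypothesis $j$. The risk of
$\varphi$ there exceeds $|c-j|-\gamma\ge1/2-\gamma$, a contradiction.
\end{proof}

By Claim~\ref{game} and the minimax theorem for matrix games, there is a
finitely supported probability measure $\mu$ on $T_N$ with
$\mu\{t:t\res n\in F_n\}\ge\epsilon/2$ for all $n\in I_0$. Then
$\rho(s)=\mu\{t:t\text{ extends }s\}$ is a weight on $T$, and it satisfies the
inequality in \eqref{heavy} with $\kappa=\epsilon/2$ for $n\in I_0$. By
compactness, a single weight does so for all $n\in I$. Lemma~\ref{branch} gives
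$z\in\U$.
\end{proof}

\subsection{Three Atoms or Three Actions}
The last proof used distributions with many atoms. With few atoms, we instead
force every nearly optimal procedure to be nearly additive. The following result
is stated in \cite{KR83} for algebras of sets, and so holds for Boolean algebras
by Stone's representation theorem.

\begin{theorem}[{\cite[Thm.~4.1]{KR83}}]\label{kr}
Let $g$ be a real function on a Boolean algebra such that $g(0)=0$ and
$|g(a\vee b)-g(a)-g(b)|\le\Delta$ for all disjoint $a,b$. Then there is a
finitely additive real function $\mu$ with $|g-\mu|\le45\Delta$.
\end{theorem}

We identify $\{0,1\}$-valued words of depth $n$ with sets $E\subseteq\N^n$, and
write $E^c=\N^n\setminus E$. The symbols $\mathbf0$ and $\one$ stand for the two
constant words of depth $0$. Sets, possibly of different depths,
\emph{partition $T$} if exactly one of them takes the value $1$, eventually on
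$T$.

\begin{lemma}\label{additive}
Fix $z\in Z$ and let $\gamma=10^{-3}$. Suppose that
$f\colon X_{\{0,1\}}\to[0,1]$ is Borel and that, for every $u$, we have
$f(u,\mathbf0)\le\gamma$ and
\begin{equation}\label{three}
|f(u,E_0)+f(u,E_1)+f(u,E_2)-1|\le\gamma
\end{equation}
whenever $E_0,E_1,E_2$ partition $T^{z,u}$. Then $z\in\U$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lists} to $f$ and $\gamma$. Fix $u$ and drop it from the
notation. Identify two sets if they agree eventually on $T$. The classes form a
Boolean algebra, with operations computed at a common depth.

If $E$ and $E'$ are in the same class, then comparing the partitions
$(E,E^c,\mathbf0)$ and $(E',E^c,\mathbf0)$ gives $|f(E)-f(E')|\le2\gamma$. If
the classes of $E_0$ and $E_1$ are disjoint and $E$ represents their join, then
comparing $(E_0,E_1,E^c)$ and $(E,\mathbf0,E^c)$ gives
$|f(E_0)+f(E_1)-f(E)|\le3\gamma$.

Define $g$ on each nonzero class by evaluating $f$ at a representative, and put
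$g(0)=0$. Theorem~\ref{kr} applies with $\Delta=3\gamma$. We obtain a finitely
additive $\mu$, which we evaluate on sets through their classes, such that
\[
|f(E)-\mu(E)|\le\beta:=137\gamma\qquad\text{for every }E .
\]
Since $-\beta\le\mu\le1+\beta$, the total variation satisfies
$|\mu|(\one)\le1+2\beta\le2$. The partition $(\one,\mathbf0,\mathbf0)$ shows
that $\mu(\one)\ge1-3\gamma-\beta$.

Fix $n$ and $q\ge1$. Lemma~\ref{generic}, with $j=0$, gives $q$ sets in
$[\sigma_n]$ that are pairwise disjoint outside $F_n$ and on which $f$ is within
$\gamma$ of $c_n$. One of them, say $E$, has $|\mu|(E\setminus F_n)\le2/q$.
Likewise, with $j=1$, we find $E'\in[\sigma_n]$ with $|f(E')-c_n|<\gamma$ and
$|\mu|((E')^c\setminus F_n)\le2/q$. As $E$ and $E'$ agree on $F_n$,
\[
\mu(F_n^c)-\frac4q\le\mu(E')-\mu(E)\le2\gamma+2\beta .
\]
Letting $q\to\infty$ gives
$\mu(F_n)\ge1-5\gamma-3\beta=1-416\gamma>1/2$.

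Put $\rho(s)=|\mu|(\{s\})/2$, where $\{s\}$ is regarded as a set of depth $|s|$.
If $s\notin T$, then $\{s\}$ is in the zero class. So $\rho$ is a weight on $T$,
and $\sum_{s\in F_n}\rho(s)\ge1/4$ for all $n$. Now apply Lemma~\ref{branch}.
\end{proof}

Put $\eta=10^{-6}$. We have not tried to optimize this constant.

\begin{theorem}\label{threeatoms}
In $\mathcal T(1/3,3)$, a family of type $(3,1)$, we have $V(z)\le1/3$ for
$z\in\U$ and $V(z)\ge1/3+\eta$ for $z\notin\U$.
\end{theorem}
\begin{proof}
By Lemma~\ref{easy}, it suffices to show that $z\in\U$ whenever some test
$\varphi$ has maximum risk at most $1/3+\eta$. Suppress $u$. Let $f(E)$ be the
value of $\varphi$ at the word $E$, and let $h(E)$ be its value at the word
$\frac12E$.

Suppose that $E_0,E_1,E_2$ partition $T$. The uniform distribution on the words
$E_i$ belongs to hypothesis $0$, and so does the uniform distribution on the
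words $\frac12E_i^c$. Hence
\begin{equation}\label{null}
\sum_if(E_i)\le1+3\eta,\qquad\sum_ih(E_i^c)\le1+3\eta .
\end{equation}
For any $E$, masses $\frac13,\frac16,\frac12$ on the words $\frac12E^c$, $E$,
$\one$ give a distribution in hypothesis $1$. Since $f(\one)\le1$, it follows
that $2h(E^c)+f(E)\ge1-6\eta$. Summing this over $E_0,E_1,E_2$ and using
\eqref{null}, we get
\[
1-24\eta\le\sum_if(E_i)\le1+3\eta .
\]

Finally, masses $\frac23,\frac13$ on $\one,\mathbf0$ give a distribution in
hypothesis $1$, so $2f(\one)+f(\mathbf0)\ge2-3\eta$. By \eqref{null},
$f(\one)+2f(\mathbf0)\le1+3\eta$. Together these yield $f(\mathbf0)\le3\eta$.
Thus Lemma~\ref{additive} applies.
\end{proof}

Our last family has actions $A=\{0,1,2\}$ and sample space $X_A$. A parameter of
problem $z$ is a tuple $(J,u,w,w')$, where $J\subseteq A$ and at least one of
$w(t),w'(t)$ lies in $J$, eventually on $T^{z,u}$. We observe $(u,w)$ or
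$(u,w')$ with probability $1/2$ each. The loss is $\one[a\notin J]$.

\begin{theorem}\label{threeactions}
In this family, which has type $(2,2)$, we have $L(z)\le1/2$ for every $z$.
Moreover, $V(z)\le1/2$ for $z\in\U$ and $V(z)\ge1/2+\eta$ for $z\notin\U$.
\end{theorem}
\begin{proof}
The upper bounds follow by reading the word at $t_N(u)$ or at $y(u)$, as in
Lemma~\ref{easy}. Suppose that $\delta$ has maximum risk at most $1/2+\eta$, and
suppress $u$. If $w^{-1}(j)$ and $w'^{-1}(j)$ partition $T$, then both
$J=\{j\}$ and $J=A\setminus\{j\}$ give parameters. Hence
\begin{equation}\label{pair}
|\delta_j(w)+\delta_j(w')-1|\le2\eta .
\end{equation}

Let $f_j(E)$ be the value of $\delta_j$ at the word that equals $j$ on $E$ and
$j+1\bmod3$ on $E^c$. By \eqref{pair},
\begin{equation}\label{dual}
|f_j(E)+f_j(E^c)-1|\le2\eta .
\end{equation}
If $w^{-1}(j)$ agrees with $E$ eventually on $T$, then \eqref{pair} and
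\eqref{dual} give $|\delta_j(w)-f_j(E)|\le4\eta$. When $E_0,E_1,E_2$ partition
$T$, there is one word $w$ such that $w^{-1}(j)$ eventually agrees with $E_j$
for all three $j$. As $\sum_j\delta_j(w)=1$,
\begin{equation}\label{mixed}
|f_0(E_0)+f_1(E_1)+f_2(E_2)-1|\le12\eta .
\end{equation}

Put $e_j=f_j(\mathbf0)\ge0$. Applying \eqref{mixed} to $(\one,\mathbf0,\mathbf0)$
and using \eqref{dual}, we get $e_1+e_2-e_0\le14\eta$. Adding the two analogous
inequalities gives $e_0+e_1+e_2\le42\eta$. Next, \eqref{mixed} for
$(E^c,E,\mathbf0)$ and \eqref{dual} give
$|f_1(E)-f_0(E)|\le14\eta+e_2\le56\eta$. The same bound holds for $f_2$ in place
of $f_1$. Thus $f_0$ satisfies \eqref{three} with error at most $124\eta$, and
$f_0(\mathbf0)\le42\eta$. By Lemma~\ref{additive}, $z\in\U$.
\end{proof}

\subsection{The Failure of Definable Minimax Theorems}
A notion of generalized prior supplies lower bounds on the upper value. We
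isolate the only feature of these bounds that we need.

\begin{definition}\label{defbound}
A \emph{definable lower bound} for a Borel family of problems is a function
$\Lambda\colon Z\to[0,\infty]$ such that $\Lambda\le V$ and
$\{z:\Lambda(z)>v\}$ is $\SigTwo$ for every real $v$.
\end{definition}

For instance, suppose that generalized priors are coded by the points $\pi$ of a
Polish space, and that $\pi$ certifies a bound $b(z,\pi)\in[0,V(z)]$. If the
sets $\{(z,\pi):b(z,\pi)>v\}$ are $\SigTwo$, then
$\Lambda(z)=\sup_\pi b(z,\pi)$ is a definable lower bound. No additivity or
integration theory is assumed.

\begin{theorem}\label{nogo}
Let $k,d\ge1$ and $0<\epsilon<1/2$.
\begin{enumerate}
\item If $k=1$ or $(k,d)=(2,1)$, then every problem of type $(k,d)$ satisfies
$V=\Lf$ and has a Borel minimax procedure.
\item For every other $(k,d)$, there is a Borel family of problems of type
$(k,d)$ in which every definable lower bound satisfies
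$\Lambda(z)\le V(z)-\eta$ for some $z$.
\item There is a Borel family of testing problems with finitely supported
distributions in which, for every definable lower bound $\Lambda$, some $z$ has
$\Lambda(z)\le\epsilon$ and $V(z)=1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is Theorem~\ref{upper}, since the constant there equals $1$. For (2),
use the family of Theorem~\ref{threeatoms} with $v=1/3$ if $k\ge3$, and that of
Theorem~\ref{threeactions} with $v=1/2$ if $k=2$ and $d\ge2$. For (3), use the
family of Theorem~\ref{fullgap} with $v=\epsilon$.

In each case $\{z:\Lambda(z)>v\}$ is a $\SigTwo$ subset of $Z\setminus\U$. By
Theorem~\ref{ak}, it is a proper subset. Any $z\notin\U$ with $\Lambda(z)\le v$
is as required.
\end{proof}

\begin{example}
The theorem also applies to lower bounds proved by reduction. Fix a Borel
testing problem $\mathcal Q$ with finitely supported distributions and upper
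value $v_0$. Say that $\mathcal Q$ \emph{reduces} to problem $z$ if there are
Borel maps between the sample spaces and between the parameter spaces that carry
each distribution of $\mathcal Q$ to a distribution of problem $z$ with the same
hypothesis. Composing tests with the first map shows that $V(z)\ge v_0$ in that
case.

The existence of a reduction is a $\SigTwo$ condition on $z$: it asks for two
Borel codes that satisfy a condition at every parameter. Countable suprema of
definable lower bounds are again definable. So, given any countable list of such
problems with upper values greater than $\epsilon$, there is a testing problem
with finite supports and $V=1/2$ to which none of them reduces.
\end{example}

By Theorem~\ref{drs}, internal priors attain $V$ in all of these families. So do
finitely additive priors, since the risks are bounded \cite[\S4.2]{DRS22}.
Theorem~\ref{nogo} shows that neither can be replaced by priors that are coded
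by reals and whose bounds are verified by $\SigTwo$ conditions. One quantitative
question remains open. For fixed $(k,d)$ with $kd>d+1$, we have shown that
definable lower bounds must lose a factor greater than $1$, while countably
additive priors lose exactly $kd/(d+1)$ in the worst case. We do not know
whether some definable lower bound achieves a factor strictly between the two.

\end{document}
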